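\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}

\begin{document}
\begin{center}
{\large\bf The price of a guaranteed median in partitioned data:\\ bisection is optimal}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Suppose $n$ sites are joined in a tree and each holds an integer between $1$ and $n^2$. The mean can be found with $O(\log n)$ bits on every link. Finding the median by bisection takes $O(\log^2 n)$ bits on every link. We prove that on a chain, and on any tree of diameter $n^{\Omega(1)}$, every deterministic asynchronous protocol for the median sends $\Omega(\log^2 n)$ bits over some link in the worst case. Messages, local computation and the number of rounds are unrestricted. On a chain, approximating the median with probability loss $\epsilon$ costs $\Theta(\log n\log(1/\epsilon))$ bits, for all $\epsilon$ between $1/n$ and a small constant. We also show that $O(\log n\log\log n)$ bits per link suffice for the exact median deterministically on trees of polylogarithmic diameter, and in expectation on all trees with a randomized protocol that never errs.
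\end{abstract}

\section{Introduction}

The mean of a dataset stored in many pieces is easy to assemble. Each piece adds its own total to the totals it receives and passes one number on. Hosseini \cite{H} observed that medians cannot be combined like this: the median of the medians may lie near a quartile. He replaced each piece by a longer, coarsened summary, and asked for a precision that holds for every arrangement of the data. That leaves a more basic matter unsettled.

\begin{quote}
{\it {\bf Question}: If the pieces may exchange arbitrary messages as often as they like, can the median be obtained deterministically with as little communication as the mean?}
\end{quote}

We show that the answer is no, and determine the worst-case price.

Our model has $n$ \emph{sites} joined by the \emph{links} of a tree. A path is called a \emph{chain}. Site $t$ holds $x_t\in\{1,\dots,n^2\}$, knows the tree and its own place in it, and has unlimited computing power. Neighbours exchange nonempty bit strings until some site announces an answer. The network is asynchronous, so a protocol must work for every order of delivery and cannot encode information in silence. The \emph{load} of a protocol is the largest total number of bits crossing a single link, over all inputs and delivery orders. Logarithms are to base $2$.

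The median $\operatorname{med}(x)$ is the entry of rank $\lceil n/2\rceil$. Following \cite{H}, the \emph{probability loss} of an answer $z$ is the fraction of entries strictly between $z$ and $\operatorname{med}(x)$.

The main result, Theorem \ref{main}, says that the least deterministic load on a chain is
\[\Theta(\log^2 n)\]
for the exact median. For loss $\epsilon\in[1/n,\epsilon_0]$ it is $\Theta(\log n\log(1/\epsilon))$, where $\epsilon_0>0$ is a constant. Thus each halving of the loss costs, up to a constant factor, as much as a whole computation of the mean. Theorem \ref{fast} shows that the load for the exact median falls to $O(\log n\log\log n)$ if the diameter is polylogarithmic, or in expectation if coins may be tossed.

The usual lower-bound methods stop at $\log n$ for this problem. Cutting a link gives a two-party median problem, which needs only $O(\log n)$ bits \cite[Chapter 1]{KN}. A proposed median can also be verified with load $O(\log n)$, so counting certificates for the final answer does not help.

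Our proof has two parts. Section \ref{sec:count} shows that certifying many counts along a chain, even approximately, costs $\Omega(\log n)$ bits per count on an average link. Section \ref{sec:lower} builds an adversary that waits until half of the relevant sites have certified a count, and then moves the median by changing data among the others. Applying the first part to all of the adversary's possible continuations together shows that the costs of successive stages add up.

\section{Previous work}

Patt-Shamir \cite{PS} studied the number of bits communicated by individual nodes of a network. He obtained $O(\log^2n)$ for the exact median by bisection, and much smaller randomized bounds for approximate medians. This is the closest earlier work. We know of no previous lower bound above $\Omega(\log n)$ for the load of unrestricted protocols. Kuhn, Locher and Wattenhofer \cite{KLW} bound a different resource, the number of rounds, and their lower bound concerns algorithms that handle data entries as indivisible keys.

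A streaming algorithm is a protocol on a chain that communicates in complete sweeps. Munro and Paterson \cite{MP} began the study of selection in that setting. Guha and McGregor \cite{GM} and Chakrabarti, Jayram and P\u{a}tra\c{s}cu \cite{CJP} proved bounds in bits, which give $\Omega(\log n/\log\log n)$ passes for polylogarithmic memory. These do not give a superlogarithmic bound on the load, because a general protocol can make many exchanges of a few bits each. We use the one-pass quantile sketch of Gupta, Singhal and Wu \cite{GSW} for an upper bound.

Deterministic approximate counting in one pass needs $\Omega(\log n)$ bits \cite{Aj}, and Wang \cite{W} proved tight bounds for several counters. Lemma \ref{count} is inspired by these results. It differs in using a fixed input distribution, in bounding the average link, and in allowing the messages to depend on the entire input. Lemma \ref{flat} is a version of the martingale square-function estimate \cite{B}. Lemma \ref{paste} is the classical crossing-sequence argument \cite{He}; see \cite{T} for communication on chains. Section \ref{sec:app} uses a floating-point form of Morris's counter \cite{M} and the indexing scheme of Fenwick \cite{F}.

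\section{Bisection and repeated coarsening}\label{sec:upper}

Root the tree anywhere. The root can broadcast a threshold and collect the exact number of entries below it with load $O(\log n)$. Bisection on the range of values therefore finds the median with load $O(\log^2n)$.

For approximations on a chain we use the following result \cite[Theorem 1.2]{GSW}. There is a deterministic one-pass sketch of $O(\eta^{-1}(\log n+\log U))$ bits which, after reading $m\le n$ integers from $\{1,\dots,U\}$, estimates every rank within $\eta m$.

Maintain an open interval containing the median, and call the entries in it candidates. Pass the sketch of the $m$ candidates along the chain, with $\eta=1/10$. Let $z$ be the least value whose estimated rank is at least $m/2$. At most $0.6m$ candidates lie on either side of $z$. Exact counts show whether the median is below, equal to or above $z$, and we stop or shrink the interval accordingly. After $O(\log(1/\epsilon))$ repetitions at most $\epsilon n$ candidates remain, and an endpoint of the interval has loss at most $\epsilon$. The load is $O(\log n\log(1/\epsilon))$.

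\section{Preliminary results}

\begin{definition}
In a \emph{token protocol} on a chain, a token starts at the leftmost site. The site holding it either announces an answer or passes it to a neighbour together with one bit. Its action is determined by its own data and history. The \emph{label} of a link is the string of bits that have crossed it so far. A \emph{snapshot} is an input together with a moment in the run on that input.
\end{definition}

\begin{lemma}\label{token}
A deterministic protocol of load $\Lambda$ on a chain gives a token protocol for the same problem whose labels have length $O(\Lambda+1)$.
\end{lemma}

\begin{proof}
We fix an order of delivery. When first visited, a site performs its initial step and puts an extra wake-up message for its right neighbour at the head of its outbox. While the token holder's outbox is nonempty, the token takes the oldest message to its recipient. The recipient processes it, empties its own outbox by the same rule, and returns the token. Each site keeps a local stack of the neighbours to which it owes the token.

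This is a legal schedule that delivers every message, so an answer is eventually announced. A message of $m$ bits and the corresponding return can be spelled out in $O(m)$ one-bit crossings.
\end{proof}

A run of consecutive sites, which we call a \emph{file}, behaves as a single site with a larger input. Add a fictitious link at the left end, crossed once to bring in the token, and one at the right end that is never crossed.

After a file sends the token to one side, its next arrival comes from that side. Its data and the incoming bits on its two links therefore determine its history. Say that its data are \emph{consistent} with labels $\lambda,\lambda'$ if some initial part of this history produces exactly $\lambda$ on the left link and $\lambda'$ on the right link.

\begin{lemma}[Pasting lemma]\label{paste}
Assign data to all files and labels to all links, with the fictitious links as above. If every file is consistent with its two labels, these are the labels of a snapshot on that input.
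\end{lemma}

\begin{proof}
Run the protocol until the last moment at which all actual labels are prefixes of the assigned ones. Each file's actual history is then a prefix of its assigned history. The token holder's assigned history has no further event, since that event would extend the run. So both its labels are complete. Each of its neighbours is waiting for an arrival on a link whose label is complete. Hence that neighbour's history is complete, and so is its other label. Continue outwards in both directions.
\end{proof}

\section{The cost of certifying approximate counts}\label{sec:count}

Let $\ell=4^h$. For a sequence $V$ write $\nabla_wV_j=V_{j+w}-2V_j+V_{j-w}$. The first lemma says that an error of small average size has second differences much smaller than $w/\sqrt h$ at most scales $w$ and most positions.

\begin{lemma}[Flatness lemma]\label{flat}
Suppose $\sum_{j=1}^{\ell}|e_j|\le\delta\ell$ with $\delta\le1$. Put $V_j=e_1+\dots+e_j$ and $\eta_{s,j}=\sqrt h\,2^{-s}|\nabla_{2^s}V_j|$. Then
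\[\sum_{s=1}^h\ \sum_{j=2^s}^{\ell-2^s}\sqrt{\eta_{s,j}}\ \le\ 320\,\delta^{1/4}h\ell.\]
\end{lemma}

\begin{proof}
The square root is subadditive, so it suffices to obtain the constant $160$ when $e\ge0$.

Let $I$ range over the dyadic intervals of $\{1,\dots,\ell\}$ of length at least $2$. Let $\chi_I$ be $1$ on the left half of $I$, $-1$ on the right half, and $0$ elsewhere. Expand $e$ as a constant plus $\sum_I\sigma_I\chi_I$. Let $m_I$ be the average of $1+e$ on $I$, and put $\rho_I=|\sigma_I|/m_I$. The averages on the halves of $I$ are $m_I(1\pm\rho_I)$, so
\[0\le\sum_j\ln(1+e_j)\le\ell\ln(1+\delta)+\sum_I\frac{|I|}2\ln(1-\rho_I^2).\]
Thus $\sum|I|\rho_I^2\le2\delta\ell$. Also $\sum|I|m_I\le4h\ell$ and $\sum|I|=2h\ell$. H\"older's inequality gives
\begin{equation}\label{holder}
\sum_I|I|\sqrt{|\sigma_I|}\le(2\delta\ell)^{1/4}(4h\ell)^{1/2}(2h\ell)^{1/4}=2^{3/2}\delta^{1/4}h^{3/4}\ell.
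\end{equation}

The partial sums of $\chi_I$ form a tent $T^I$ with three corners. Let $|I|=2^t$ and $w=2^s$. If $t\le s$, then $\nabla_wT^I$ has at most $3|I|$ nonzero entries, each of size at most $2|I|$. If $t>s$, it has at most $6w$ nonzero entries, each of size at most $2w$. In both cases
\[\sum_j\sqrt{|\nabla_wT^I_j|/w}\le9|I|\,2^{-|t-s|/2}.\]
The sum of the right side over $s$ is at most $54|I|$. Multiply by $h^{1/4}\sqrt{|\sigma_I|}$, sum over $I$, and use \eqref{holder}.
\end{proof}

We now define random data that fluctuate by about $w/\sqrt h$ at each of $h$ scales. The constants $M$, a power of two, and $K\ge3$, an integer, are fixed in the next proof.

\begin{definition}
For $1\le s\le h$ and $1\le b\le\ell/2^s$, choose $\xi_{s,b}$ independently and uniformly from $\{(2a+1-M)/M:0\le a<M\}$. Put
\[u_j=h^{-1/2}\sum_{s=1}^h\xi_{s,\lceil j/2^s\rceil},\]
and condition on $\sum_ju_j^2\le2\ell$. Let $y_j$ be the integer in $[0,2K^2]$ nearest to $K^2+Ku_j$. We call $(y_1,\dots,y_\ell)$ a \emph{rough sequence}.
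\end{definition}

The conditioning event has probability at least $1/2$ by Markov's inequality. Since $(|u|-K)^+\le u^2/(4K)$, every rough sequence satisfies
\begin{equation}\label{rough}
\sum_j|y_j-K^2-Ku_j|\le\ell,\qquad\text{and hence}\qquad\sum_jy_j>\ell.
\end{equation}
Below, $H$ denotes Shannon entropy.

\begin{lemma}[Counting lemma]\label{count}
There are absolute constants $M,K$ and $c>0$ such that the following holds for all large $h$. Let $y^1,\dots,y^N$ be independent rough sequences. Let $Y$ be a discrete random variable that determines a set $\Theta\subseteq\{1,\dots,N\}$. For $R\in\Theta$, let $\phi^R_0=0,\phi^R_1,\dots,\phi^R_\ell$ be random integers with
\[\sum_{j=1}^\ell\left|y^R_j-(\phi^R_j-\phi^R_{j-1})\right|\le\ell.\]
Both $Y$ and $\phi$ may depend on all the sequences. With $\phi_j=(\phi_j^R)_{R\in\Theta}$,
\[\frac1\ell\sum_{j=1}^\ell H(\phi_j\mid Y)\ \ge\ c\,h\,\E|\Theta|-\frac{2(N+H(Y))}{\sqrt\ell}.\]
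\end{lemma}

\begin{proof}
Write $\theta=\E|\Theta|$. For each $R\in\Theta$, omitting the superscript, set
\[\psi_j=(\phi_j-K^2j)/K,\qquad e_j=u_j-(\psi_j-\psi_{j-1}).\]
By \eqref{rough}, $\sum|e_j|\le\delta\ell$ with $\delta=2/K$. Define $V$ and $\eta$ as in Lemma \ref{flat}, so that $\psi_j=u_1+\dots+u_j-V_j$. Put $q_s=2^s/\sqrt h$ and $k=\log(8M)$. Let $Q_{s,j}$ be the vector $(\lfloor\psi_j^R/q_s\rfloor)_{R\in\Theta}$.

Fix $s\in\{1,\dots,h\}$, and put $w=2^s$ and $m=\ell/w$. Fix $a\in\{1,\dots,w\}$, and let $J$ consist of the positions $j_b=a+bw$ for $0\le b<m$. For $1\le b\le m-2$,
\begin{equation}\label{second}
\frac{\nabla_w\psi_{j_b}}{q_s}=P_b+\frac{a\,\xi_{s,b+2}+(w-2a)\,\xi_{s,b+1}-(w-a)\,\xi_{s,b}}{w}\pm\eta_{s,j_b},
\end{equation}
where $P_b$ depends only on the variables of the other scales. We describe all the variables $\xi$ in four steps.

\begin{enumerate}
\item Give $Y$. Then give every $\xi$, using $\log M$ bits each, except the scale-$s$ variables of the sequences in $\Theta$.

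\item Give $Q_{s,j}$ for $j\in J$. For each $R\in\Theta$, the first two values take $O_K(h)$ bits. By \eqref{second}, each subsequent second difference differs from $\lfloor P_b\rfloor$ by an integer of size at most $5+\eta_{s,j_b}$. A prefix code describes it in $O(1+\sqrt{\eta_{s,j_b}})$ bits, with an absolute constant.

\item Give $Q_{s-k,j}$ for $j\in J$. This adds entropy at most $\sum_{j\in J}H(Q_{s-k,j}\mid Q_{s,j},Y)$.

\item Recover the missing variables. The left side of \eqref{second} is now known within $1/(4M)$. If $a\ge w/2$, give $\xi_{s,1},\xi_{s,2}$ and solve successively for $\xi_{s,b+2}$. Otherwise give the last two variables and solve backwards for $\xi_{s,b}$. The unknown has a coefficient of size at least $1/2$, and its possible values are $2/M$ apart. So rounding recovers it whenever $\eta_{s,j_b}\le1/(5M)$. Use one bit to say whether rounding succeeds, and $\log M$ more bits when it fails. There are at most $\sum_b\sqrt{5M\eta_{s,j_b}}$ failures.
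\end{enumerate}

The conditioning in the definition of a rough sequence lowers the entropy of the variables $\xi$ by at most $N$ bits in total. The chain rule therefore gives
\begin{align*}
\theta m\log M\le{}&N+H(Y)+C_{K,M}h\theta+C_0\theta m\\
&+C_M\,\E\sum_{R\in\Theta}\sum_{b=1}^{m-2}\sqrt{\eta^R_{s,j_b}}+\sum_{j\in J}H(Q_{s-k,j}\mid Q_{s,j},Y),
\end{align*}
where $C_0$ is absolute and the other constants depend only on their subscripts.

Sum over $a$ and $s$. Since $Q_{s-k,j}$ determines $Q_{s,j}$, the last terms telescope:
\[\sum_{s=1}^hH(Q_{s-k,j}\mid Q_{s,j},Y)=\sum_{s=1}^h\bigl(H(Q_{s-k,j}\mid Y)-H(Q_{s,j}\mid Y)\bigr)\le kH(\phi_j\mid Y).\]
Using $\sum_s2^s\le2\sqrt\ell$ and Lemma \ref{flat}, we obtain
\[k\sum_jH(\phi_j\mid Y)\ge\theta h\ell\left(\log M-C_0-320C_M\delta^{1/4}-\frac{2C_{K,M}}{\sqrt\ell}\right)-2\sqrt\ell\,(N+H(Y)).\]
Choose $M$ with $\log M\ge C_0+3$, and then $K$ with $320C_M\delta^{1/4}\le1$. For large $h$ the bracket is at least $1$. The lemma follows with $c=1/k$.
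\end{proof}

\section{The load needed for the median}\label{sec:lower}

\begin{theorem}\label{main}
There is a constant $\epsilon_0>0$ such that the following holds for deterministic asynchronous protocols on a chain of $n$ sites, each holding one value in $\{1,\dots,n^2\}$.
\begin{enumerate}[a)]
\item For $1/n\le\epsilon\le\epsilon_0$, the least load needed to approximate the median with probability loss at most $\epsilon$ is $\Theta(\log n\log(1/\epsilon))$.
\item The least load needed to find the median exactly is $\Theta(\log^2n)$.
\end{enumerate}
The lower bounds hold even when the values are known to be distinct.
\end{theorem}

The proof needs a family of inputs and one more lemma. Fix a token protocol with loss at most $\epsilon$, and assume that $n$ is large.

\medskip\noindent{\bf Parameters.}
Put $X=2K^2$, $\Gamma=64X$ and $\epsilon_0=1/(256\Gamma)$. Let $r$ be the largest integer such that
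\[W:=(4\Gamma)^r\le\min\{1/(64\epsilon),\,n^{1/8}\}.\]
Then $r\ge1$ and $r=\Omega(\log(1/\epsilon))$. Put $w_i=\Gamma^{r-1-i}$ for $0\le i<r$. Let $\ell=4^h$ be the largest power of four for which $\tau:=X\ell w_0$ satisfies $8W\tau\le n$. Then $\tau>n/(32W)$, and so
\begin{equation}\label{param}
\ell\ge\sqrt n,\qquad\tau-1>\epsilon n.
\end{equation}

\medskip\noindent{\bf The inputs.}
The chain consists of $W$ \emph{blocks}, each of $\ell$ consecutive files, followed by one padding file. The links of a block are the $\ell$ links immediately to the right of its files.

The \emph{regions} are the nodes of a complete $8$-ary tree with levels $0,\dots,r-1$. Give each region $R$ two integers $a_R<b_R$ in $\{1,\dots,2\cdot8^r\}$, so that the intervals $[a_{R'},b_{R'}]$ of its children are disjoint and lie strictly inside $(a_R,b_R)$.

Each region also has a set $G_R$ of blocks. The root has all the blocks. Split $G_R$ into four equal quarters and give each quarter to two of the children of $R$. Thus every block belongs to exactly $2^i$ regions of level $i$.

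For a region $R$ of level $i$, each file in a block of $G_R$ has a \emph{coefficient} $y\in\{0,\dots,X\}$. It holds
\[w_iy\ \text{ copies of }a_R\qquad\text{and}\qquad w_i(X-y)\ \text{ copies of }b_R,\]
one per site. The size of a file does not depend on its coefficients and is at most $2Xw_0$. The blocks therefore occupy at most $2W\tau\le n/4$ sites. Each site of the padding file holds $0$ or $2\cdot8^r+1$. Finally, a value $v$ at site $t$ is presented to the protocol as $vn+t$. These numbers are distinct and lie in $\{1,\dots,n^2\}$. We continue to refer to the values $v$.

For $R$ of level $i$, put
\[\mu_R=|G_R|\,\ell\,w_i,\qquad g(R)=\#\{\text{values}\le a_R\}-n/2.\]
We use three properties of the construction.
\begin{enumerate}[(P1)]
\item $|G_R|\ge4\Gamma^r\ge8$, and hence $\mu_R\ge256\tau$.
\item At most $\mu_RX\sum_{t\ge1}(2/\Gamma)^t\le\mu_R/16$ values lie strictly between $a_R$ and $b_R$.
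\item Suppose only the level-$i$ coefficients of one block of $G_R$ are changed, and the sum of its coefficients for $R$ falls by $d$. Then $g$ falls by $dw_i\le\tau$ at $R$ and at every descendant of $R$.
\end{enumerate}

In the \emph{original data}, the coefficients of each block for each of its regions form a rough sequence, and all these sequences are independent. The padding is then chosen so that $\tau\le g(\text{root})\le2\tau$.

\begin{definition}
Consider a snapshot in which a block of $G_R$ holds its original data, where $R$ has level $i$. Let $y_1^R,\dots,y^R_\ell$ be its coefficients for $R$. Let $\lambda_0$ be the label at its left boundary and $\lambda_1,\dots,\lambda_\ell$ the labels of its links.

Consider all ways of changing the level-$i$ coefficients of its first $j$ files (for any regions of that level), and the labels between these files, that keep $\lambda_0$ and $\lambda_j$ and leave all $j$ files consistent. Let $\phi^R_j$ be the least resulting sum of their coefficients for $R$. The block is \emph{settled for $R$} if
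\[\phi^R_\ell\ge y^R_1+\dots+y^R_\ell-\ell.\]
\end{definition}

Appending the actual $j$th file to a minimizer for $j-1$ shows that $\phi_j^R\le\phi^R_{j-1}+y^R_j$. A settled block therefore satisfies
\begin{equation}\label{track}
\sum_j\left|y_j^R-(\phi^R_j-\phi^R_{j-1})\right|=\sum_jy_j^R-\phi^R_\ell\le\ell.
\end{equation}
An unsettled block can be \emph{replaced} by a minimizer for $j=\ell$. By Lemma \ref{paste}, this gives another snapshot, with the same labels on the boundary of the block and outside it. By (P3), it lowers $g$ at $R$ and its descendants by more than $\ell w_i$ and at most $\tau$. Given the original data, whether a block is settled depends only on its two boundary labels.

\begin{lemma}[Moving the median]\label{move}
For every choice of the original data there are snapshots $S_R$, one for each region, with the following properties.
\begin{enumerate}[a)]
\item In $S_R$, all blocks of $G_R$ hold their original data, and at least half of them are settled for $R$.
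\item If $P$ is the parent of $R$, then on every link of a block of $G_R$ the label in $S_R$ extends the label in $S_P$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a snapshot \emph{open for $R$} if the blocks of $G_R$ hold their original data, fewer than half of them are settled for $R$, and $\tau\le g(R)\le2\tau$.

The protocol cannot announce an answer $z$ in an open snapshot. Suppose it did, and replace all unsettled blocks of $G_R$ that do not contain the token. This lowers $g(R)$ by at least $\mu_R/4\ge3\tau$. The token holder has the same data and history, so it again announces $z$. At least $n/2+\tau$ entries of the first input are at most $(a_R+1)n$, while at most $n/2-\tau$ entries of the second are. On one of the two inputs the loss of $z$ is thus at least $(\tau-1)/n$, contradicting \eqref{param}.

Starting from an open snapshot, we can therefore run the protocol until the first moment at which at least half of $G_R$ is settled. One crossing changes the status of at most two blocks. At that moment
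\begin{equation}\label{played}
\tau\le g(R)\le2\tau,\quad\text{and at least }|G_R|/2-1\text{ blocks of $G_R$ are unsettled.}
\end{equation}
When $S_R$ is obtained in this way we say that $R$ is \emph{played}.

At the start of the run on the original data, every block is consistent with all its level-$0$ coefficients being zero. By \eqref{rough}, no block is settled for the root. So this snapshot is open, and we play the root.

Now let $R$ have parent $P$. If at least half of $G_R$ is settled for $R$ in $S_P$, put $S_R=S_P$. Otherwise, let $A$ be the nearest played ancestor of $R$, so that $S_P=S_A$. By \eqref{played} and (P2), in this snapshot
\[\tau\le g(R)\le2\tau+\mu_A/16.\]
The set $G_R$ lies in one quarter of $G_A$. Outside that quarter, at least $|G_A|/4-1\ge|G_A|/8$ blocks are unsettled for $A$. Replacing all of them would lower $g(R)$ by more than $\mu_A/8$. Replace them one at a time, stopping as soon as $g(R)\le2\tau$. Each step is at most $\tau$, so we still have $g(R)\ge\tau$. The data and labels of the blocks of $G_R$ have not changed. The new snapshot is therefore open for $R$, and we play $R$. Properties a) and b) hold in both cases.
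\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The upper bounds were given in Section \ref{sec:upper}. The lower bound in b) follows from a) with $\epsilon=1/n$.

For a), let $\Lambda$ bound the length of all labels of the token protocol. By Lemma \ref{token} it suffices to show that $\Lambda=\Omega(r\log n)$. We may assume $\Lambda\le\log^2n$.

For a link $j$ of a block of $G_R$, let $\Delta_j(R)$ be the number of bits by which its label in $S_R$ extends its label in the parent's snapshot. For the root, use the whole length. Let $d_i$ be the average of $\E\Delta_j(R)$ over all blocks, their $\ell$ links, and their $2^i$ regions of level $i$. Along a path of regions, the increments add up to the length of a label in a genuine run. Hence
\begin{equation}\label{budget}
d_0+\dots+d_{r-1}\le\Lambda.
\end{equation}

Fix a block and a level $i$, and condition on the block's coefficients at all other levels. Its $N=2^i$ sequences at level $i$ remain independent rough sequences. Let $\Theta$ be the set of its level-$i$ regions $R$ for which it is settled in $S_R$, and take $\phi^R$ from that snapshot. Let $Y$ consist of $\Theta$ and the block's left boundary labels in these $N$ snapshots. Then $H(Y)\le2^i(2\Lambda+2)$. By \eqref{track}, Lemma \ref{count} applies. As $\ell\ge\sqrt n$, for large $n$ it gives
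\begin{equation}\label{lower}
\frac1\ell\sum_jH(\phi_j\mid Y)\ge c\,h\,\E|\Theta|-2^i.
\end{equation}

Given $Y$ and the conditioned coefficients, the vector $\phi_j$ is a function of the labels of link $j$ in the $N$ snapshots. By Lemma \ref{move} b), these labels are determined by the added strings for the block's regions of levels $0,\dots,i$. A string of length $\Delta$ has a prefix code of length $2\Delta+1$. Therefore
\[H(\phi_j\mid Y)\le\sum_R\bigl(2\,\E\Delta_j(R)+1\bigr),\]
where the sum is over those regions.

Average over the conditioned coefficients and over the blocks. By Lemma \ref{move} a), the average of $\E|\Theta|$ is at least $2^i/2$. Dividing \eqref{lower} by $2^i$ yields
\[\sum_{t=0}^i2^{t-i}(2d_t+1)\ge\frac{ch}2-1.\]
Sum over $i=0,\dots,r-1$ and use \eqref{budget}:
\[4\Lambda+2r\ge r\left(\frac{ch}2-1\right).\]
Since $h\ge\frac14\log n$, this gives $\Lambda=\Omega(r\log n)$.
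\end{proof}

\section{Applications and cheaper protocols}\label{sec:app}

\begin{corollary}
On every tree of diameter $D$, a deterministic asynchronous protocol for the exact median has load $\Omega(\log^2D)$. In particular, the least load is $\Theta(\log^2n)$ whenever $D=n^{\Omega(1)}$.
\end{corollary}

\begin{proof}
Take a path of $D$ or $D+1$ sites that leaves an even number of other sites. Give half of the others a fixed value below all data on the path, and half a fixed value above. The median is then that of the path. Each site of the path simulates the subtrees attached to it, and Theorem \ref{main} applies.
\end{proof}

\begin{corollary}
Suppose a deterministic algorithm reads $n$ values in $\{1,\dots,n^2\}$ in $p$ forward or backward passes, using $s$ bits of memory. If it approximates the median with loss at most $\epsilon\in[1/n,\epsilon_0]$, then $ps=\Omega(\log n\log(1/\epsilon))$.
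\end{corollary}

\begin{proof}
Passing the memory from site to site gives a protocol of load $O(ps)$.
\end{proof}

The last theorem shows that both long paths and determinism are needed for the quadratic bound.

\begin{theorem}\label{fast}
On every tree with $n$ sites and diameter $D$, with one value in $\{1,\dots,n^2\}$ per site, the exact median can be found
\begin{enumerate}[a)]
\item deterministically, with load $O(\log n\,(\log D+\log\log n))$;
\item by a randomized protocol that never errs, with $O(\log n\log\log n)$ bits on the busiest link in expectation.
\end{enumerate}
\end{theorem}

Put $L=\lceil\log 2n\rceil$. We first record the cost of approximate counting.

\begin{lemma}\label{float}
The root can count a set of marked sites within relative error $2^{-p}$ with load $O(p+\log D+\log L)$. With randomization, load $O(p+\log L)$ suffices, with failure probability $O(L^{-2})$.
\end{lemma}

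\begin{proof}
Each site adds its own mark to the numbers received from its children. It rounds the sum to $b$ significant bits and sends the result, with its exponent, to its parent. Rounding down loses a fraction at most $2^{1-b}$ each time, so $b=p+\lceil\log(D+1)\rceil+1$ proves the first claim.

For the second, round at random to one of the two nearest representable numbers, preserving the mean. Let a site have independent summands $Z_a$ with means $n_a$ and sum $S$. Put $\beta=2^{1-b}$. The largest summand is representable, so the rounding has conditional variance at most
\[\beta S\,(S-\max_aZ_a)\le\beta\sum_{a\ne a'}Z_aZ_{a'}.\]
The rounded number $Z$ thus satisfies
\[\E Z^2\le\sum_a\E Z_a^2+(1+\beta)\sum_{a\ne a'}n_an_{a'}.\]
By induction, $\operatorname{Var}Z\le\beta(\E Z)^2$. Take $b=2p+2\lceil\log L\rceil+1$ and apply Chebyshev's inequality. To keep the exponents short, truncate any number above $n^3$. By Markov's inequality this happens with probability at most $1/n$.
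\end{proof}

\begin{proof}[Proof of Theorem \ref{fast}]
Let $f(t)=\#\{j:x_j\le t\}-\lceil n/2\rceil+1/2$, so that $1/2\le|f(t)|\le n$. Bisection needs the sign of $f$ at $O(L)$ thresholds. Lemma \ref{float} estimates the difference of $f$ between any two thresholds known to all sites. Assume for now that all such estimates meet their guarantees.

We keep anchors $t_0=0,t_1,\dots,t_i$ with $|f(t_m)|\le2^{-m}n$. The value $f(t_0)$ is known. Let $\nu(m)$ be the largest power of two dividing $m$, and put $m'=m-\nu(m)$. When $t_m$ is created, estimate $f(t_m)-f(t_{m'})$ with $p=2\nu(m)+\lceil\log(200L)\rceil$. The absolute error is at most $2^{-m-\nu(m)}n/(100L)$. Every positive $m$ in the sequence $i,i',i'',\dots$ satisfies $m+\nu(m)>i$. Adding the corresponding estimates gives $f(t_i)$ within $2^{-i}n/100$.

To test a threshold $t$, estimate $f(t)-f(t_i)$ with $p=7$. This gives a number $\hat f$ with
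\[|\hat f-f(t)|\le\bigl(|f(t)|+2^{1-i}n\bigr)/100.\]
If $|\hat f|>2^{-i}n/4$, its sign is that of $f(t)$. Otherwise $|f(t)|\le2^{-i-1}n$, so we create the anchor $t_{i+1}=t$ and test again. The root broadcasts the outcome of each test, which keeps all sites informed of the thresholds and anchors.

At most $L$ anchors are created, so there are $O(L)$ estimates. Their parameters $p$ sum to $O(L\log L)$, because $\sum_{m\le L}\nu(m)=O(L\log L)$. This proves a).

For b), use the randomized estimates and abandon an attempt that would create more than $L$ anchors. Check the proposed median by exact counting, and start again if it is wrong. An attempt has load $O(L\log L)$ and succeeds with probability $1-O(1/L)$.
\end{proof}

\noindent{\bf Remark.} Theorem \ref{main} concerns the busiest link, and does not determine the total number of bits over all links. We also leave open the exact deterministic load for diameters $n^{o(1)}$, and whether the factor $\log\log n$ in Theorem \ref{fast} can be removed.

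\begin{thebibliography}{99}
\bibitem{Aj} M. Ajtai, V. Braverman, T. S. Jayram, S. Silwal, A. Sun, D. P. Woodruff and S. Zhou. The white-box adversarial data stream model. \emph{PODS}, 2022.
\bibitem{B} D. L. Burkholder. Martingale transforms. \emph{Ann. Math. Statist.} 37, 1966.
\bibitem{CJP} A. Chakrabarti, T. S. Jayram and M. P\u{a}tra\c{s}cu. Tight lower bounds for selection in randomly ordered streams. \emph{SODA}, 2008.
\bibitem{F} P. M. Fenwick. A new data structure for cumulative frequency tables. \emph{Software: Practice and Experience} 24, 1994.
\bibitem{GM} S. Guha and A. McGregor. Stream order and order statistics: quantile estimation in random-order streams. \emph{SIAM J. Comput.} 38, 2009.
\bibitem{GSW} M. Gupta, M. Singhal and H. Wu. Optimal quantile estimation: beyond the comparison model. arXiv:2404.03847, 2024.
\bibitem{He} F. C. Hennie. One-tape, off-line Turing machine computations. \emph{Information and Control} 8, 1965.
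\bibitem{H} R. Hosseini. Approximating quantiles in very large datasets. arXiv:1007.1032, 2010.
\bibitem{KLW} F. Kuhn, T. Locher and R. Wattenhofer. Tight bounds for distributed selection. \emph{SPAA}, 2007.
\bibitem{KN} E. Kushilevitz and N. Nisan. \emph{Communication Complexity}. Cambridge University Press, 1997.
\bibitem{M} R. Morris. Counting large numbers of events in small registers. \emph{Comm. ACM} 21, 1978.
\bibitem{MP} J. I. Munro and M. S. Paterson. Selection and sorting with limited storage. \emph{Theoret. Comput. Sci.} 12, 1980.
\bibitem{PS} B. Patt-Shamir. A note on efficient aggregate queries in sensor networks. \emph{Theoret. Comput. Sci.} 370, 2007.
\bibitem{T} P. Tiwari. Lower bounds on communication complexity in distributed computer networks. \emph{J. ACM} 34, 1987.
\bibitem{W} Y. Wang. Tight streaming lower bounds for deterministic approximate counting. \emph{SODA}, 2025.
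\end{thebibliography}

\end{document}
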